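# Simultaneous localization of the output of random Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the probability that a deep random Gaussian neural network maps every point of a training set into a prescribed convex set with the same probability for its infinite-width limit. For the ReLU and leaky ReLU activations, the largest error over all training sets in a ball and all convex targets is of exact order $1/n$, where $n$ is the smallest hidden width. Nothing is assumed about the number of inputs, their separation or the spectrum of the kernel matrix, and the exponent does not depend on the input dimension. For the perceptron activation and $L\ge2$ hidden layers of width $n$, the order is instead $n^{-1/2^L}$, up to a logarithmic factor. The main tool is a second order comparison of Gaussian fields, obtained by applying Håstad's switching lemma to wavelet coefficients.

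## 1. Introduction

A neural network (NN) with independent Gaussian weights and biases converges to a Gaussian field as its hidden layers become wide [21, 16]. The speed of convergence at a fixed finite set of inputs is by now well understood [4, 15, 26, 9, 22].

Our starting point is the work of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi [1], who bound the convex distance between the output at one input and its Gaussian limit. In [1, Section 7] they use the bound for *output localization*. Given a training set $\{(x_i,f(x_i))\}$ and convex neighborhoods $V_i$ of the labels, they estimate the probability that the output at $x_i$ lies in $V_i$, separately for each $i$.

A network fits the training set, however, only if all these events occur together. We therefore ask whether the Gaussian limit predicts the probability of their intersection with an error that does not depend on the training set. A union bound loses a factor equal to the number of inputs. The known multivariate bounds depend on that number and on the smallest eigenvalue of the kernel matrix. In fact, the joint convex distance can be arbitrarily close to $1$ at every width (Remark 6.2).

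Our main result, Theorem 6.1, answers the question for ReLU networks. If $z^{(L+1)}$ is the output, $G$ its limit and $n$ the smallest hidden width, then
$$\frac cn\ \le\ \sup_{N,\ |x_i|\le R,\ V_i\text{ convex}}\Big|\mathbb P\big(z^{(L+1)}(x_i)\in V_i\ \ \forall i\le N\big)-\mathbb P\big(G(x_i)\in V_i\ \ \forall i\le N\big)\Big|\ \le\ \frac Cn .$$
Localizing the output at all inputs thus costs only a constant factor more than localizing it at one.

This conclusion depends on the activation. For the perceptron, the one-input bound of [1] does not deteriorate with depth. Theorem 6.3 shows that in the simultaneous problem each additional layer halves the exponent.

The idea behind Theorem 6.1 is that, in a wavelet basis, a constraint at one input involves a bounded number of coefficients per scale. The localization event is then a conjunction of short clauses, however many inputs there are. The switching lemma controls the derivatives of the Gaussian measure of such events, and this permits a second order expansion in the covariance, scale by scale.

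Sections 2 and 3 contain the tools, the model and a comparison with earlier work. Section 4 proves the expansion, and Section 5 estimates the random covariance of the network in the norm that the expansion requires. The main theorems are proved in Section 6 and applied in Section 7.

## 2. Preliminaries

Fix $k,d\in\mathbb N$ and $R,C_b>0$, and let $\mathbb B=\{x\in\mathbb R^k:|x|\le R\}$. Constants $c,C>0$ may change from line to line. They may depend on these parameters and on the quantities $L,C_W,\sigma$ of Section 3, but never on the widths, the inputs or the target sets. For matrices and kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite.

### 2.1. The localization distance

**Definition 2.1.** For random fields $X,Y:\mathbb B\to\mathbb R^d$, let
$$d_{loc}(X,Y):=\sup\big|\mathbb P(X(x_i)\in V_i\ \ \forall i\le N)-\mathbb P(Y(x_i)\in V_i\ \ \forall i\le N)\big|,$$
where the supremum runs over $N\in\mathbb N$, points $x_i\in\mathbb B$ and convex Borel sets $V_i\subseteq\mathbb R^d$.

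Let $\mathcal S$ be the family of functionals
$$S(f)=\max_{i\le p}\big(\langle u_i,f(x_i)\rangle-t_i\big),\qquad p\in\mathbb N,\ x_i\in\mathbb B,\ u_i\in\mathbb S^{d-1},\ t_i\in\mathbb R .$$
Each is $1$-Lipschitz for the supremum norm. Boundaries of convex sets are Lebesgue null, and closed convex sets are countable intersections of half-spaces. Hence, if all the vectors $X(x)$ and $Y(x)$ have densities, as they will below,
$$d_{loc}(X,Y)=\sup_{S\in\mathcal S}|\mathbb P(S(X)\le0)-\mathbb P(S(Y)\le0)|.\tag{2.1}$$

### 2.2. Gaussian maxima

Part (i) of the next lemma is Nazarov's inequality [10]. Part (ii) is [11, Proposition 2.1].

**Lemma 2.2.** *Let $Y,Y'$ be centered Gaussian vectors in $\mathbb R^p$, $p\ge2$, with $\operatorname{Var}Y_i\ge C_b$ for all $i$, and let $t\in\mathbb R^p$.*

*(i) $\mathbb P(|\max_i(Y_i-t_i)|\le\epsilon)\le C\epsilon\sqrt{\log p}$ for all $\epsilon>0$.*

*(ii) If the two covariance matrices differ entrywise by at most $\delta$, then $|\mathbb P(Y\le t)-\mathbb P(Y'\le t)|\le C\sqrt\delta\log p$.*

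Write $\|f\|_{1/2}$ for the sum of the supremum norm and the $\frac12$-Hölder seminorm on $\mathbb B$.

**Lemma 2.3.** *Let $X:\mathbb B\to\mathbb R^d$ be a centered Gaussian field with i.i.d. components of variance at least $C_b$ at every point. If $\mathbb E\|X\|_{1/2}\le A$, with $A\ge2$, then*
$$\mathbb P(|S(X)|\le\epsilon)\le C\epsilon\sqrt{\log(A/\epsilon)},\qquad S\in\mathcal S,\ 0<\epsilon\le1 .$$

*Proof.* Partition $\mathbb B\times\mathbb S^{d-1}$ into at most $(A/\epsilon)^C$ pieces of diameter at most $(\epsilon^2/A)^2$. Obtain $\bar S$ from $S$ by moving each $(x_i,u_i)$ to a fixed point of its piece. Then $|S(X)-\bar S(X)|\le2\epsilon^2\|X\|_{1/2}/A$, which exceeds $\epsilon$ with probability at most $2\epsilon$. In $\bar S$ only the smallest $t_i$ of each piece matters, so Lemma 2.2(i) bounds $\mathbb P(|\bar S(X)|\le2\epsilon)$. $\square$

### 2.3. The switching lemma

A function $g:\{\pm1\}^p\to\{0,1\}$ is a *CNF of width $w$* if it is a product of $\{0,1\}$-valued functions, each depending on at most $w$ coordinates. A *random restriction with parameter $a$* treats the coordinates independently, leaving each free with probability $a$ and otherwise fixing it to a uniform sign.

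**Lemma 2.4** (Håstad [17]; see [23, Section 4.4]). *After a random restriction with parameter $1/(10w)$, a CNF of width $w$ has decision tree depth at least $j$ with probability at most $2^{-j}$.*

### 2.4. Wavelets

Put $s=(k+3)/2$ and $\|\phi\|_{H^{-s}}^2=\int|\hat\phi(y)|^2(1+|y|^2)^{-s}dy$. Fix a compactly supported orthonormal wavelet basis $\{\psi_\lambda\}$ of $L^2(\mathbb R^k)$ with more than $s$ continuous derivatives. Write $|\lambda|$ for the generation of $\lambda$; generation $0$ consists of the scaling functions. We use three standard facts [20].

- **(W1)** If $|\lambda|=j$, the support of $\psi_\lambda$ has diameter at most $C2^{-j}$, and $|\psi_\lambda|+2^{-j}|\nabla\psi_\lambda|\le C2^{kj/2}$. Each point lies in at most $C$ supports of each generation.
- **(W2)** If $|\lambda|\ge1$, then $\psi_\lambda$ is orthogonal to affine functions. The expansion of a continuous function converges locally uniformly.
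- **(W3)** $\|\sum c_\lambda2^{s|\lambda|}\psi_\lambda\|_{H^{-s}}^2\ge c\sum c_\lambda^2$ for finite sums.

We keep only the wavelets whose supports meet $\mathbb B$, and fix a closed cube $\Omega$ with integer vertices containing these supports. For $f$ continuous on $\Omega$, let $P_mf$ be the restriction to $\mathbb B$ of $\sum_{|\lambda|\le m}\langle f,\psi_\lambda\rangle\psi_\lambda$. Then
$$P_m1=1,\qquad\|P_mf\|_{1/2}\le C2^m\sup_\Omega|f|.\tag{2.2}$$

### 2.5. A norm on kernels

Fix exponents $\frac25<\theta<\gamma<\theta'<\frac12$ with $\theta+\theta'=2\gamma$. Given $n\in\mathbb N$, define $M$ by $2^{M-1}<n\le2^M$, and set
$$\omega(r)=(r+1/n)^\theta,\qquad|g|_\omega=\sup|g|+\sup_{w\ne w'}\frac{|g(w)-g(w')|}{\omega(|w-w'|)} .$$
This norm is submultiplicative, and on bounded domains it is at most $C$ times the Lipschitz norm. The term $1/n$ leaves room for the small jumps of the gradient of a finite network.

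Let $\mathcal K$ be the space of symmetric functions $F:\Omega^2\to\mathbb C$ whose jet
$$\mathsf JF:=(F,\nabla_xF,\nabla_yF,\nabla_x\nabla_yF)$$
exists and is continuous. We give it the norm $\|F\|:=|\mathsf JF|_\omega$, the maximum over the entries.

A real $K\in\mathcal K$ is *admissible* if $K\succeq C_b$, where $C_b$ is viewed as a constant kernel. In that case $X_K$ denotes the centered Gaussian field on $\Omega$ with $d$ independent components of covariance $K$. Its increments have variance at most $C\|K\||x-y|^2$. By Kolmogorov's criterion we may take it continuous, and the mean of its $\frac12$-Hölder norm on $\Omega$ is at most $C\|K\|^{1/2}$.

## 3. Random neural networks and their kernels

We use the model of [1], with $n_0=k$ and $n_{L+1}=d$:
$$z^{(1)}_i(x)=b^{(1)}_i+\sum_{j=1}^{k}W^{(1)}_{ij}x_j,\qquad z^{(\ell+1)}_i(x)=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W^{(\ell+1)}_{ij}\sigma(z_j^{(\ell)}(x)),\quad1\le\ell\le L .$$
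The parameters are independent, with $b_i^{(\ell)}\sim\mathcal N(0,C_b)$, $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W/n_{\ell-1})$ and $C_b,C_W>0$. From now on $n=\min\{n_1,\dots,n_L\}$.

Let $\mathcal F_\ell$ be generated by the parameters of the first $\ell$ layers, with $\mathcal F_0$ trivial. Given $\mathcal F_{\ell-1}$, the fields $z^{(\ell)}_i$ are independent, centered and Gaussian with covariance $\hat K^{(\ell)}$, where
$$\hat K^{(1)}(x,y)=C_b+\frac{C_W}k\langle x,y\rangle,\qquad\hat K^{(\ell+1)}(x,y)=C_b+\frac{C_W}{n_\ell}\sum_{j}\sigma(z_j^{(\ell)}(x))\,\sigma(z_j^{(\ell)}(y)).$$
For a centered Gaussian field $\zeta$ with covariance $K$, put $\Psi(K)(x,y)=C_b+C_W\mathbb E[\sigma(\zeta(x))\sigma(\zeta(y))]$. The limiting kernels are $K^{(1)}=\hat K^{(1)}$ and $K^{(\ell+1)}=\Psi(K^{(\ell)})$. The limit field $G$ is centered Gaussian, with $d$ independent components of covariance $K^{(L+1)}$.

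We say that $\sigma$ is *of ReLU type* if $\sigma(t)=\alpha t+\beta|t|$ with $\alpha\beta\ne0$. This covers the ReLU and the leaky ReLU. With $\nu(x)=K(x,x)^{1/2}$ and $\rho=K/(\nu\otimes\nu)$, one then has (see [13])
$$\Psi(K)=C_b+C_W\alpha^2K+C_W\beta^2(\nu\otimes\nu)\,\kappa(\rho),\qquad\kappa(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).\tag{3.1}$$
The last term is $C_W\beta^2\,\mathbb E|\zeta(x)||\zeta(y)|$, so it is positive semidefinite. Therefore
$$K^{(\ell+1)}\succeq C_W\alpha^2K^{(\ell)}.\tag{3.2}$$

### 3.1. Related literature

At one input, [1, Theorem 6.1] gives an explicit bound of order $n^{-1/2}$ in the convex distance, and [15] identifies $1/n$ as the optimal rate for a scalar output. At finitely many inputs with non-degenerate kernel matrices, the rate $1/n$ is due to Trevisan [26] in Wasserstein distances and to Celli and Peccati [9] in total variation. Nica and Ortmann [22] obtain the next term, and Celli [8] treats non-Gaussian weights. The constants in these results depend on the chosen inputs.

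Bounds that are uniform in the inputs come from approximation in the supremum norm. The rate is $n^{-1/8}$ for smooth activations [15] and $n^{-1/2}$ for shallow polynomial networks [27]. For Lipschitz activations such as the ReLU, [3] obtains on spheres an exponent that tends to $0$ as the input dimension grows.

For sums of independent vectors, Gaussian approximation over rectangles is now available for singular covariances, at rates up to about $n^{-1/2}$; see [12, 18]. In our problem, a Gaussian comparison that is linear in the size of the covariance error cannot improve on $n^{-1/2}$, since that is the size of $\hat K^{(L+1)}-K^{(L+1)}$. We need a comparison of second order.

## 4. A second order comparison of Gaussian fields

**Theorem 4.1.** *Let $K$ be admissible with $\|K\|\le A$, and suppose that*
$$\iint K(x,y)\phi(x)\phi(y)\,dx\,dy\ge A^{-1}\|\phi\|^2_{H^{-s}}\tag{4.1}$$
*for all real continuous $\phi$ supported in $\Omega$. For every $S\in\mathcal S$ there is a linear functional $\mathcal L_S$ on $\mathcal K$, of norm at most $C$, such that*
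$$\big|\mathbb P(S(X_{K'})\le0)-\mathbb P(S(X_K)\le0)-\mathcal L_S(K'-K)\big|\le C\Big(\|K'-K\|^2+\frac1n\Big)$$
*for every admissible $K'$ with $\|K'-K\|\le1$. The constant $C$ depends on $A$, but not on $S$ or $n$.*

The proof rests on the next lemma. Call a subset of $\mathbb R^p$ *$w$-sparse* if it is a finite intersection of Borel sets, each depending on at most $w$ coordinates.

**Lemma 4.2.** *Let $f$ be the difference of the indicators of two $w$-sparse subsets of $\mathbb R^p$. Let $Y$ be a centered Gaussian vector with covariance $\succeq v\,\mathrm{Id}$, $v>0$, and put $\bar f(y)=\mathbb Ef(y+Y)$. For $r\in\{2,4\}$ and $0<\eta<1$,*
$$\sum_{j_1,\dots,j_r=1}^p|\partial_{j_1\dots j_r}\bar f(0)|\le C_\eta\,v^{-r/2}\,w^r(\log2p)^{r/2}\,\big(\mathbb E|f(Y)|\big)^{1-\eta}.$$

**Remark 4.3.** For rectangles, derivative bounds of this kind go back to Bentkus [5] and were used for normal approximation in [14]. The passage from the switching lemma to $\ell^1$ bounds on Fourier coefficients is due to Mansour [19]. Raz and Tal [25] used such bounds to control the effect of small Gaussian correlations on Boolean circuits. Taylor expansion along a segment of covariance matrices is the method of [26, 9, 22].

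*Proof of Lemma 4.2.* Write $Y=Y'+\sqrt vZ$, with $Z$ standard Gaussian and independent of $Y'$. Let $\mathbf j=(j_1,\dots,j_r)$ have set of entries $T$ and multiplicities $r_j\ge1$, $j\in T$. Differentiating the density of $Z$ gives
$$\partial_{\mathbf j}\bar f(0)=v^{-r/2}\,\mathbb E[f(Y)\mathrm{He}_{\mathbf j}(Z)],\qquad\mathrm{He}_{\mathbf j}(Z)=\prod_{j\in T}\mathrm{He}_{r_j}(Z_j),$$
where the $\mathrm{He}_i$ are the Hermite polynomials.

Take two independent copies $Z^{+1},Z^{-1}$ of $Z$, independent of $Y'$. Define a random function on $\{\pm1\}^p$, and its Fourier coefficients, by
$$g(\varepsilon)=f\big(Y'+\sqrt v\,(Z_j^{\varepsilon_j})_{j\le p}\big),\qquad\hat g(T)=2^{-p}\sum_\varepsilon g(\varepsilon)\prod_{j\in T}\varepsilon_j .$$
If $\varepsilon_j=-1$ for some $j\in T$, then $g(\varepsilon)$ does not involve $Z_j^{+1}$, so $\mathbb E[g(\varepsilon)\mathrm{He}_{\mathbf j}(Z^{+1})]=0$. Hence
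$$\mathbb E[f(Y)\mathrm{He}_{\mathbf j}(Z)]=2^{|T|}\,\mathbb E[\hat g(T)\mathrm{He}_{\mathbf j}(Z^{+1})].$$
At most $r^r$ tuples share a set $T$. With $Z_*=1+\max_j|Z_j^{+1}|$, we obtain
$$\sum_{\mathbf j}|\partial_{\mathbf j}\bar f(0)|\le Cv^{-r/2}\,\mathbb E\Big[Z_*^r\sum_{|T|\le r}|\hat g(T)|\Big].\tag{4.2}$$

Every realization of $g$ is a difference of two CNFs of width $w$. Let $g^*$ be its image under an independent random restriction with parameter $1/(10w)$, still viewed as a function on $\{\pm1\}^p$. By Lemma 2.4, $g^*$ is computed by a decision tree whose depth $D$ satisfies $\mathbb ED^q\le C_q$ for all $q$.

Let $U\in[0,1]$ be the average of $|g^*|$ over the cube, so that $\mathbb EU=\mathbb E|f(Y)|$. The indicator of a leaf at depth $i$ has mean $2^{-i}$, and its Fourier coefficients of degree at most $r$ have absolute sum at most $(1+i)^r2^{-i}$. Summing over the leaves gives
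$$\sum_{|T|\le r}|\widehat{g^*}(T)|\le(1+D)^rU .$$
The average of $\widehat{g^*}(T)$ over the restriction is $(10w)^{-|T|}\hat g(T)$. So the expectation in (4.2) is at most $(10w)^r\,\mathbb E[Z_*^r(1+D)^rU]$. Hölder's inequality and $\|Z_*\|_{L^q}\le C_q\sqrt{\log2p}$ finish the proof. $\square$

*Proof of Theorem 4.1.* Put $F=K'-K$ and $X_t=X_{K+tF}$ for $0\le t\le1$. We write $a_m\lessapprox b_m$ if, for every $\eta>0$, one has $a_m\le C_\eta2^{\eta m}b_m$ for $0\le m\le M$.

*Step 1: wavelet coefficients.* For $\Phi\in\mathcal K$ and $|\lambda|=j\ge|\lambda'|=j'$, we claim that
$$\Big|\iint\Phi(x,y)\psi_\lambda(x)\psi_{\lambda'}(y)\,dx\,dy\Big|\le C\|\Phi\|\,2^{-(j+j')(k/2+1)}\,\omega(2^{-j}).\tag{4.3}$$
Let $u(x)=\int\Phi(x,y)\psi_{\lambda'}(y)dy$. If $j'\ge1$, subtract $\Phi(x,y_0)$, with $y_0$ in the support of $\psi_{\lambda'}$, and write the difference as an integral of $\nabla_y\Phi$. This gives
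$$\sup|u|+|\nabla u|_\omega\le C\|\Phi\|2^{-j'(k/2+1)},$$
a bound that is immediate for $j'=0$. If $j=0$, (4.3) follows at once. If $j\ge1$, it follows after subtracting from $u$ its affine Taylor polynomial at a point of the support of $\psi_\lambda$.

*Step 2: truncation.* Apply (4.3) to $K+tF$ with $\lambda=\lambda'$. By (W1) and the usual bound on Gaussian maxima, the supremum of the generation $j$ part of $X_t$ has $L^q$ norm at most $C_q\sqrt{j+1}\,2^{-j}\omega(2^{-j})^{1/2}$. Summing over $j>m$,
$$\Big\|\sup_{\mathbb B}|X_t-P_mX_t|\Big\|_{L^q}\le C_q\sqrt{m+1}\;2^{-(1+\theta/2)m},\qquad m\le M .$$
Let $\chi(f)=\mathbf 1\{S(f)\le0\}$, $\chi_m(f)=\chi(P_mf)$ and $\chi_{-1}=0$. If $\chi_m(f)\ne\chi(f)$, then $|S(f)|\le\sup_{\mathbb B}|f-P_mf|$. Use Lemma 2.3 with $\epsilon=2^{-(1+\theta/2-\eta)m}$, and Markov's inequality with $q$ large. This gives, uniformly in $t$,
$$\mathbb P\big(\chi_m(X_t)\ne\chi(X_t)\big)\lessapprox2^{-(1+\theta/2)m}.\tag{4.4}$$
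Set $\varphi_m(t)=\mathbb E(\chi_m-\chi_{m-1})(X_t)$. The case $m=M$ of (4.4) yields
$$\Big|\mathbb P(S(X_t)\le0)-\sum_{m=0}^M\varphi_m(t)\Big|\le\frac Cn .\tag{4.5}$$

*Step 3: derivatives of $\varphi_m$.* Fix $m\le M$. Consider the vector
$$\xi_t=\big(2^{s|\lambda|}\langle X_{t,a},\psi_\lambda\rangle\big)_{|\lambda|\le m,\ a\le d},$$
of dimension $p\le C2^{km}$, and write its covariance as $\Sigma+t\Sigma'$. By (4.1) and (W3), $\Sigma\succeq c\,\mathrm{Id}$. The matrix $\Sigma'$ depends linearly on $F$. Since $s=k/2+3/2$, (4.3) gives
$$\max_{i,j}|\Sigma'_{ij}|\le C\|F\|2^{(1-\theta)m}.\tag{4.6}$$
The smallest eigenvalue $v_t$ of $\Sigma+t\Sigma'$ is at least $c(1-t)$, because $\Sigma+\Sigma'\succeq0$.

By (W1), each constraint in $S(P_mX_t)\le0$ involves at most $w=C(m+1)$ coordinates of $\xi_t$. Thus $(\chi_m-\chi_{m-1})(X_t)=f(\xi_t)$ with $f$ as in Lemma 4.2, and $\mathbb E|f(\xi_t)|\lessapprox2^{-(1+\theta/2)m}$ by (4.4).

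Put $\bar f_t(y)=\mathbb Ef(y+\xi_t)$. Whenever $v_t>0$, the heat equation for Gaussian densities gives
$$\varphi_m'(t)=\frac12\sum_{i,j}\Sigma'_{ij}\,\partial_{ij}\bar f_t(0),\qquad\varphi_m''(t)=\frac14\sum_{i,j,i',j'}\Sigma'_{ij}\Sigma'_{i'j'}\,\partial_{iji'j'}\bar f_t(0).$$
The first formula at $t=0$ defines a linear functional $\mathcal L_m(F)$ on all of $\mathcal K$. Let $\delta=5\theta/2-1\in(0,1)$. By (4.6) and Lemma 4.2,
$$|\mathcal L_m(F)|\lessapprox\|F\|2^{-3\theta m/2},\qquad|\varphi_m''(t)|\lessapprox v_t^{-2}\|F\|^22^{-\delta m}.\tag{4.7}$$

*Step 4: Taylor expansion.* We claim that
$$|\varphi_m(1)-\varphi_m(0)-\mathcal L_m(F)|\lessapprox\|F\|^22^{-\delta m}.\tag{4.8}$$
By (4.6), the operator norm of $\Sigma'$ is at most $C2^{(k+1)m}\|F\|$. So there is $c_1>0$ such that, if $\|F\|\le c_12^{-(k+1)m}$, then $v_t\ge c$ on $[0,1]$. In this case (4.8) follows from (4.7).

Suppose instead that $\|F\|>c_12^{-(k+1)m}$, and let $\tau=2^{-5(2k+4)(m+1)}$. Taylor's formula on $[0,1-\tau]$, with $v_t\ge c(1-t)$, gives
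$$|\varphi_m(1-\tau)-\varphi_m(0)-(1-\tau)\mathcal L_m(F)|\lessapprox\log(1/\tau)\,\|F\|^22^{-\delta m},$$
and $\log(1/\tau)\le C(m+1)$.

To reach $t=1$, realize $X_{1-\tau}=\sqrt\tau X_0+\sqrt{1-\tau}X_1$ with $X_0,X_1$ independent. For $0\le j\le m$, (2.2) gives $\mathbb E\sup|P_j(X_{1-\tau}-X_1)|\le C2^m\sqrt\tau$. The components of $P_jX_1$ have variance at least $C_b$, since $K'\succeq C_b$ and $P_j1=1$. Apply Lemma 2.3 to $P_jX_1$, with $\epsilon=\tau^{1/4}$ and Hölder bound $C2^m$. Together with Markov's inequality and $|\mathcal L_m(F)|\le C$, this gives
$$|\varphi_m(1)-\varphi_m(1-\tau)|+\tau|\mathcal L_m(F)|\le C2^m\tau^{1/5}\le C2^{-(2k+3)m}\le C\|F\|^22^{-m}.$$
This proves (4.8).

Finally set $\mathcal L_S=\sum_{m\le M}\mathcal L_m$. Its norm is bounded by (4.7). Summing (4.8) over $m$ and using (4.5) at $t=0$ and $t=1$ proves the theorem. $\square$

## 5. A key estimate for the conditional covariances

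In this section $\sigma$ is of ReLU type. The kernels $\hat K^{(\ell)}$ are not differentiable everywhere, so we interpolate them from the grid $\Omega\cap h\mathbb Z^k$, where $h=2^{-6M}$.

In one variable we use cubic Hermite interpolation. The slope at each node is the difference quotient with the next node, or with the previous one at the right endpoint. Let $I$ be the tensor product of $k$ such operators.

The function $If$ is $C^1$, agrees with $f$ at the nodes, and is a polynomial of bounded degree on each cell. Affine functions are fixed by $I$. The value and gradient of $If$ at $x$ depend only on the nodes within distance $Ch$ of $x$, and with maxima over those nodes,
$$|If(x)|\le C\max|f(v)|,\qquad|\nabla If(x)|\le Ch^{-1}\max|f(v)-f(v')|.\tag{5.1}$$
Let $\mathbb I=I\otimes I$ act on kernels, and put
$$\tilde K^{(\ell)}=\mathbb I\hat K^{(\ell)},\qquad\Delta_\ell=\tilde K^{(\ell)}-K^{(\ell)}.$$
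The kernel $\tilde K^{(\ell)}$ is the conditional covariance of $Iz_i^{(\ell)}$. It is admissible, and $\Delta_1=0$.

**Theorem 5.1.** *There is an event $\mathcal E\in\mathcal F_L$, on which $\|\Delta_{L+1}\|\le1$, such that*
$$\mathbb P(\mathcal E^c)+\mathbb E\big[\|\Delta_{L+1}\|^2\mathbf 1_{\mathcal E}\big]+\big\|\mathbb E[\Delta_{L+1}\mathbf 1_{\mathcal E}]\big\|\le\frac Cn .$$

We deduce this from two lemmas, which are proved afterwards. The first shows that $\Psi$ is smooth on $\mathcal K$, although $\kappa''$ is unbounded.

**Lemma 5.2.** *Let $K\in\mathcal K$ be real, with $\|K\|\le A$ and $K\succeq A^{-1}K^{(1)}$. There are constants $\eta_0,C>0$ depending on $A$, and a linear operator $\Psi'_K$ on $\mathcal K$ of norm at most $C$, such that $\|\Psi(K)\|\le C$ and*
$$\|\Psi(K+F)-\Psi(K)-\Psi'_KF\|\le C\|F\|^2\qquad\text{whenever }\|F\|\le\eta_0 .$$
*Here $\Psi$ is defined by (3.1). The same holds with $\omega(r)$ replaced by $r$ in the norm.*

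By (3.2), the last assertion and induction, each jet $\mathsf JK^{(\ell)}$ is Lipschitz. In particular $\|K^{(\ell)}\|\le C$.

The second lemma concerns the sampling noise. With $Y_j=I[\sigma(z_j^{(\ell)})]$, let
$$\Xi_\ell=\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\big(Y_j\otimes Y_j-\mathbb E[Y_j\otimes Y_j\mid\mathcal F_{\ell-1}]\big).$$

**Lemma 5.3.** *On the event $\{\|\Delta_\ell\|\le n^{-\theta'}\}$, one has $\mathbb E[\|\Xi_\ell\|^q\mid\mathcal F_{\ell-1}]\le C_qn^{-q/2}$ for every $q\ge2$.*

*Proof of Theorem 5.1.* We may assume $n$ large, since otherwise $\mathcal E=\emptyset$ works. We first check that
$$\|\mathbb IF\|\le C\|F\|,\qquad\|\mathbb IK^{(\ell)}-K^{(\ell)}\|\le C/n.\tag{5.2}$$
By (5.1) in each variable, $|\mathsf J\mathbb IF(w)|$ is at most $C$ times the supremum of $|\mathsf JF|$ within distance $Ch$ of $w$. Apply this to $F-F_w$, where $F_w$ is affine in each of $x$ and $y$ and has the same jet as $F$ at $w$. Since $\mathbb IF_w=F_w$, we find
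$$\sup|\mathsf J(\mathbb IF-F)|\le Cn^{-\theta}\|F\|,\qquad\sup|\mathsf J(\mathbb IK^{(\ell)}-K^{(\ell)})|\le Ch.$$
Now (5.2) follows from $|g|_\omega\le3n^\theta\sup|g|$.

We have $\mathbb E[\hat K^{(\ell+1)}\mid\mathcal F_{\ell-1}]=\Psi(\hat K^{(\ell)})$, and this kernel agrees with $\Psi(\tilde K^{(\ell)})$ at pairs of nodes. Hence $\tilde K^{(\ell+1)}=\mathbb I\Psi(\tilde K^{(\ell)})+\Xi_\ell$. Define
$$\mathcal E_\ell=\{\|\Delta_j\|\le n^{-\theta'}\text{ for all }j\le\ell\}\in\mathcal F_{\ell-1}.$$
On $\mathcal E_\ell$, Lemma 5.2 and (5.2) give
$$\big\|\Delta_{\ell+1}-\mathbb I\Psi'_{K^{(\ell)}}\Delta_\ell-\Xi_\ell\big\|\le C\big(\|\Delta_\ell\|^2+1/n\big).\tag{5.3}$$
By Lemma 5.3 and induction, $\mathbb E[\|\Delta_{\ell+1}\|^q\mathbf 1_{\mathcal E_\ell}]\le C_qn^{-q/2}$. Since $\theta'<1/2$, Markov's inequality with $q$ large gives $\mathbb P(\mathcal E_\ell\setminus\mathcal E_{\ell+1})\le C/n$.

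Now use $\mathbb E[\Xi_\ell\mathbf 1_{\mathcal E_\ell}]=0$ in (5.3), and apply the Cauchy–Schwarz inequality on $\mathcal E_\ell\setminus\mathcal E_{\ell+1}$. We obtain
$$\big\|\mathbb E[\Delta_{\ell+1}\mathbf 1_{\mathcal E_{\ell+1}}]\big\|\le C\big\|\mathbb E[\Delta_\ell\mathbf 1_{\mathcal E_\ell}]\big\|+C/n .$$
The theorem follows with $\mathcal E=\mathcal E_{L+1}$. $\square$

*Proof of Lemma 5.2.* Let $F$ be complex with $\|F\|\le\eta$, for a small $\eta$. Form $\nu$ and $\rho$ from $K+F$, and $\rho_0$ from $K$. Since $K(x,x)\ge C_b/A$, the functions $\nu^{\pm1}$ and their gradients are bounded in $|\cdot|_\omega$, and they differ in this norm by at most $C\eta$ from their values at $F=0$. Hence $\|\rho\|\le C$ and $\|\rho-\rho_0\|\le C\eta$.

As $\rho$ is symmetric and equals $1$ on the diagonal, $\nabla_x\rho(x,x)=0$. Therefore
$$\nabla_x\rho(x,y)=\Gamma(x,y)(y-x),\qquad\Gamma(x,y)=\int_0^1\nabla_x\nabla_y\rho\,(x,x+t(y-x))\,dt,$$
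and $|\Gamma|_\omega\le C$. The same identity for $\rho-\rho_0$, integrated once more, gives $|\rho-\rho_0|\le C\eta|x-y|^2$.

The determinant of $K^{(1)}$ on the pair $x,y$ is at least $C_bC_W|x-y|^2/k$. Determinants are monotone for $\succeq$, so $1-\rho_0^2\ge c|x-y|^2$. For $\eta$ small enough we conclude that
$$1-|\rho(x,y)|\ge c|x-y|^2,\qquad|\nabla\rho(x,y)|\le C|x-y|.\tag{5.4}$$

The functions $\kappa$ and $\kappa'=\frac2\pi\arcsin$ are holomorphic in the unit disc and continuous on its closure, and $\kappa''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$. By (5.4),
$$|\kappa''(\rho)|\le C|x-y|^{-1},\qquad|\kappa'''(\rho)|\le C|x-y|^{-3}.$$
Let $Q=\kappa''(\rho)(x-y)(x-y)^\top$, with $Q=0$ on the diagonal. Then $\kappa(\rho)$, $\kappa'(\rho)$ and $Q$ are continuous and have bounded gradients off the diagonal. They are therefore Lipschitz with constant $C$. Moreover,
$$\nabla_x[\kappa(\rho)]=\kappa'(\rho)\nabla_x\rho,\qquad\nabla_x\nabla_y[\kappa(\rho)]=\kappa'(\rho)\nabla_x\nabla_y\rho-\Gamma(x,y)\,Q\,\Gamma(y,x)^\top .$$
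These identities hold off the diagonal and extend to it by continuity. They show that $\|\Psi(K+F)\|\le C$ whenever $\|F\|\le\eta$.

They also show that, at each fixed point of $\Omega^2$, the jet of $\Psi(K+tF)$ is holomorphic in $t$ for $|t|\,\|F\|<\eta$. On the diagonal, note that $\rho=1$ and $Q=0$ for all $t$. Let $\Psi'_KF$ be the derivative at $t=0$. It is linear in $F$ by the chain rule, and lies in $\mathcal K$ by Cauchy's formula. Cauchy's estimates, applied to the values and increments that define the norm, give the claim with $\eta_0=\eta/2$.

We used only that $\omega$ is increasing, that $\omega(2r)\le2\omega(r)$, and that $\omega(r)\ge cr$ for bounded $r$. So the proof also covers $\omega(r)=r$. $\square$

*Proof of Lemma 5.3.* We work conditionally on $\mathcal F_{\ell-1}$, on the given event. It suffices to treat large $q$.

*Step 1: one neuron.* The field $\zeta=Iz_1^{(\ell)}$ is Gaussian with covariance $K^{(\ell)}+\Delta_\ell$, and $Y_1=I[\sigma(\zeta)]$. The variables $\zeta(x)$ and $\nabla\zeta(x)$ have bounded variances. By (5.1), $Y_1(x)$ and $\nabla Y_1(x)$ have bounded moments of every order. Writing $r=|x-x'|+1/n$, we also have
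$$\mathbb E|\nabla\zeta(x)-\nabla\zeta(x')|^2\le C|x-x'|+Cn^{-\theta'}r^\theta\le Cr^{2\gamma}.$$

Let $\mathcal A$ be the event that $\zeta$ does not have the same sign at all the nodes within distance $Ch$ of $x$ or $x'$. Two centered jointly Gaussian variables with correlation $\cos\vartheta$ have opposite signs with probability $\vartheta/\pi$. Since $\operatorname{Var}\zeta\ge C_b$, this gives $\mathbb P(\mathcal A)\le Cr$. Off $\mathcal A$ we have $\nabla Y_1=(\alpha\pm\beta)\nabla\zeta$ at $x$ and $x'$, with the same sign at both points.

Fix $p\in(2,1/\gamma)$. Hölder's inequality on $\mathcal A$ now gives
$$\|\nabla Y_1(x)-\nabla Y_1(x')\|_{L^p}\le Cr^\gamma .$$
The same bound holds for $Y_1$, by integrating its gradient. By Hölder's inequality again, the increment of $\mathsf J(Y_1\otimes Y_1)$ between $w,w'\in\Omega^2$ has $L^2$ norm at most $C(|w-w'|+1/n)^\gamma$. Its $L^q$ norm is at most $C_q$.

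*Step 2: averaging.* Let $U$ be an entry of $\mathsf J\Xi_\ell$. If $1/q\le1/2-\gamma$, Rosenthal's inequality gives $\|U(w)\|_{L^q}\le C_qn^{-1/2}$ and
$$\|U(w)-U(w')\|_{L^q}\le C_q\Big(\frac{(|w-w'|+1/n)^\gamma}{\sqrt n}+n^{-1+1/q}\Big)\le C_q\frac{(|w-w'|+1/n)^\gamma}{\sqrt n}.\tag{5.5}$$

*Step 3: chaining.* Let $U_m$ be obtained by averaging $U$ over the dyadic cubes of side $2^{-m}$ in $\Omega^2$. Let $a_m$ be the largest difference between the averages of $U$ over two intersecting closed dyadic cubes with sides in $\{2^{-m},2^{-m-1}\}$.

Given $w,w'$ with $|w-w'|\le1$, telescope from the largest $m\le M$ with $|w-w'|\le2^{-m}$. Bound $\sup|U|$ by telescoping from $m=0$. This gives
$$|U|_\omega\le C\Big(\sup|U_0|+\sum_{m\le M}2^{\theta m}a_m+n^\theta\sup|U-U_M|\Big).$$
The first term has $L^q$ norm at most $C_qn^{-1/2}$. There are at most $C2^{2km}$ pairs in the definition of $a_m$, so (5.5) gives
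$$\|a_m\|_{L^q}\le C_qn^{-1/2}2^{(2k/q-\gamma)m}.$$
On each cell of side $h$, the function $U-U_M$ is a polynomial of bounded degree. Hence
$$\sup|U-U_M|^q\le C_qh^{-2k}\int_{\Omega^2}|U-U_M|^q,$$
and (5.5) gives $\|\sup|U-U_M|\|_{L^q}\le C_qn^{12k/q-1/2-\gamma}$. Taking $12k/q<\gamma-\theta$ proves the lemma. $\square$

## 6. Normal approximation of deep random Gaussian NNs in the localization distance

### 6.1. Activations of ReLU type

**Theorem 6.1.** *Let $\sigma$ be of ReLU type. There are constants $c,C>0$, depending only on $L,n_0,n_{L+1},R,C_b,C_W$ and $\sigma$, such that for all widths $n_1,\dots,n_L$,*
$$\frac c{\min_\ell n_\ell}\le d_{loc}(z^{(L+1)},G)\le\frac C{\min_\ell n_\ell}.$$

**Remark 6.2.** The product $V_1\times\dots\times V_N$ cannot be replaced by a general convex subset of $\mathbb R^{Nd}$. So Theorem 6.1 does not follow from any bound in the convex or total variation distance.

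To see this, take inputs with spacing $a$ along a fixed segment in $\mathbb B$. Consider the convex event that the second differences of the first output coordinate have absolute sum at most $a^{4/5}$. The network is piecewise linear, so its sum is almost surely $O(a)$, and the event has probability tending to $1$ as $a\to0$.

For $G$, each second difference has variance at least $ca^3$. Indeed $K^{(L+1)}\succeq cK^{(2)}$, and a first-layer neuron has a second difference of size at least $ca$ with probability at least $ca$. By Markov's inequality, with probability tending to $1$ at least half of the second differences exceed $a^{7/4}$ in modulus. The sum is then at least $ca^{3/4}$, so the event has probability tending to $0$.

*Proof of Theorem 6.1.* Write $z=z^{(L+1)}$.

*Step 1: the kernel $K^{(L+1)}$ satisfies (4.1).* The smoothness index $s=(k+3)/2$ of ReLU kernels is known from [2, 6], and the Radon transform was used for ReLU networks in [24]. We prove the inequality that we need. For $u\in\mathbb S^{k-1}$, let
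$$g_u(t)=\int|\langle u,x\rangle-t|\,\phi(x)\,dx.$$
The distribution $g_u''$ has Fourier transform $r\mapsto2\hat\phi(ru)$, and is supported in a compact interval that depends only on $\Omega$. Let $\chi$ be a smooth function equal to $1$ near this interval and supported in $[-T,T]$. From
$$g_u''=\chi g_u''=(\chi g_u)''-2(\chi'g_u)'+\chi''g_u$$
we get
$$\int_{\mathbb R}|\hat\phi(ru)|^2(1+r^2)^{-2}dr\le C\int_{-T}^Tg_u(t)^2dt .$$
Since $r^{k-1}(1+r^2)^{-s}\le(1+r^2)^{-2}$ for $r\ge0$, polar coordinates give
$$\|\phi\|_{H^{-s}}^2\le C\int_{\mathbb S^{k-1}}\int_{-T}^Tg_u(t)^2\,dt\,du\le C\,\mathbb E\Big(\int|z_1^{(1)}(x)|\,\phi(x)\,dx\Big)^2 .$$
For the last inequality, write $z_1^{(1)}(x)=a(\langle u,x\rangle-t)$ with $a>0$. The density of $(a,u,t)$ is bounded below on $[1,2]\times\mathbb S^{k-1}\times[-T,T]$. By (3.1) and (3.2), the right-hand side is at most $C\iint K^{(L+1)}(x,y)\phi(x)\phi(y)\,dx\,dy$.

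*Step 2: upper bound.* Given $\mathcal F_L$, the field $Iz$ is Gaussian with admissible covariance $K^{(L+1)}+\Delta_{L+1}$. Apply Theorem 4.1 on the event $\mathcal E$ of Theorem 5.1 and take expectations. The functional $\mathcal L_S$ is deterministic and linear, so it contributes $\mathcal L_S(\mathbb E[\Delta_{L+1}\mathbf 1_{\mathcal E}])=O(1/n)$. Therefore
$$\sup_{S\in\mathcal S}|\mathbb P(S(Iz)\le0)-\mathbb P(S(G)\le0)|\le C/n.\tag{6.1}$$

It remains to remove $I$. For $q\ge2$, conditional Gaussianity and Minkowski's inequality give
$$\|z_1^{(\ell+1)}(x)-z_1^{(\ell+1)}(y)\|_{L^q}\le C_q\|z_1^{(\ell)}(x)-z_1^{(\ell)}(y)\|_{L^q}.$$
Hence $\|z(x)-z(y)\|_{L^q}\le C_q|x-y|$. By Kolmogorov's criterion and (5.1),
$$\mathbb E\sup|z-Iz|\le C\sqrt h\le Cn^{-3}.$$
So $|S(z)-S(Iz)|\le n^{-2}$ outside an event of probability at most $C/n$. Apply (6.1) to $S\pm n^{-2}$, and note that $\mathbb P(|S(G)|\le n^{-2})\le C/n$ by Lemma 2.3. By (2.1), $d_{loc}(z,G)\le C/n$.

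*Step 3: lower bound.* One input suffices, as in [15]; we include an argument valid for arbitrary widths. By homogeneity of $\sigma$, the variances $v_\ell=\hat K^{(\ell)}(0,0)$ satisfy
$$v_{\ell+1}=C_b+C_Wv_\ell T_\ell .$$
Here the $T_\ell$ are independent, and $T_\ell$ is the average of $n_\ell$ independent copies of $\sigma(Z)^2$, with $Z\sim\mathcal N(0,1)$. Thus $\bar v:=\mathbb Ev_{L+1}=K^{(L+1)}(0,0)$. Choose $\ell$ with $n_\ell=n$. Then $\mathbb E[v_{L+1}\mid T_\ell]=\bar v+a(T_\ell-\mathbb ET_\ell)$, with $c\le a\le C$.

The function $e^{-y^2/2}$ is an average of indicators of intervals, and its mean under $\mathcal N(0,v)$ is $g(v)=(1+v)^{-1/2}$. Since $g''>0$, Jensen's inequality gives
$$d_{loc}(z,G)\ge\mathbb Eg(v_{L+1})-g(\bar v)\ge\mathbb Eg\big(\bar v+a(T_\ell-\mathbb ET_\ell)\big)-g(\bar v)\ge c\,\mathbb E\min\{(T_\ell-\mathbb ET_\ell)^2,1\}.$$
The variance of $T_\ell$ is $c/n$ and its fourth central moment is at most $C/n^2$. By the Paley–Zygmund inequality, the right-hand side is at least $c/n$. $\square$

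### 6.2. The perceptron

**Theorem 6.3.** *Let $\sigma(t)=\mathbf 1\{t\ge0\}$ and $L\ge2$, and suppose that $n_1=n\ge2$. Then*
$$c\,n^{-1/2^L}\le d_{loc}(z^{(L+1)},G)\le C\Big(\frac{\log n}n\Big)^{1/2^L}\log n .$$

**Remark 6.4.** For the perceptron, the polynomial $P$ in [1, Theorem 5.1] can be taken to be zero. The one-input bound of [1] is then of order $n_L^{-1/2}$, whatever the depth and the other widths. The lower bound above uses only two inputs. It comes from the roughness of the limiting kernel, whose exponent was computed in [6].

*Proof.* For a pair of inputs $x,y$, let $\vartheta_\ell$ and $\hat\vartheta_\ell$ be the arccosines of the correlations under $K^{(\ell)}$ and $\hat K^{(\ell)}$. Let $D_\ell$ be the fraction of neurons of layer $\ell$ that are active at exactly one of $x,y$. Then $\mathbb E[D_\ell\mid\mathcal F_{\ell-1}]=\hat\vartheta_\ell/\pi$. For a kernel $K$ with angle $\vartheta$,
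$$\Psi(K)=C_b+C_W\Big(\frac12-\frac\vartheta{2\pi}\Big).\tag{6.2}$$
In particular $c\sqrt{\vartheta_\ell}\le\vartheta_{\ell+1}\le C\sqrt{\vartheta_\ell}$. With $\hat\nu(x)^2=\hat K^{(\ell+1)}(x,x)\in[C_b,C_b+C_W]$, the law of cosines reads
$$4\hat\nu(x)\hat\nu(y)\sin^2(\hat\vartheta_{\ell+1}/2)=C_WD_\ell-(\hat\nu(x)-\hat\nu(y))^2.\tag{6.3}$$

*Lower bound.* By (6.3), $\hat\vartheta_{\ell+1}\le C\sqrt{D_\ell}$. Repeated use of Jensen's inequality gives $\mathbb E\hat\vartheta_{L+1}\le C\,\mathbb ED_1^{a}$, where $a=2^{-L}$. Since $nD_1$ is an integer, $(nD_1)^a\le nD_1$. Choose $x,y\in\mathbb B$ with $\vartheta_1=\eta/n$. Then
$$\mathbb E\hat\vartheta_{L+1}\le C\eta\,n^{-a},\qquad\vartheta_{L+1}\ge c\,\eta^an^{-a}.$$
Consider the event that the first output coordinate is nonpositive at $x$ and nonnegative at $y$. It has probability $\mathbb E\hat\vartheta_{L+1}/2\pi$ for the network and $\vartheta_{L+1}/2\pi$ for $G$. A small constant $\eta$ gives the claim.

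*Upper bound.* Put $\epsilon=\sqrt{\log n/n}$, write $z=z^{(L+1)}$, and take $G$ independent of the network. We use the relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1]. For a class of sets of finite VC dimension they imply that, with probability at least $1-1/n$, the square roots of the empirical and true probabilities differ by at most $C\epsilon$ for all sets in the class.

Apply this to half-spaces, and to symmetric differences of two half-spaces, in the parameter space of a first-layer neuron. The diagonal of $K^{(2)}$ is constant and $\vartheta_2,\hat\vartheta_2\le\pi/2$. So (6.3) gives $|\hat\vartheta_2-\vartheta_2|\le C\epsilon$ for all pairs $x,y$.

Partition $\mathbb B$ by the activation pattern of the first layer and by a grid of mesh $n^{-C_1}$. There are at most $n^C$ pieces, and $z$ is constant on each. Choose an $\mathcal F_1$-measurable set $\mathcal T$ of representatives. By Hoeffding's inequality and a union bound, with probability at least $1-C/n$,
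$$|\hat K^{(\ell+1)}-\Psi(\hat K^{(\ell)})|\le C\epsilon\quad\text{on }\mathcal T^2,\qquad2\le\ell\le L .$$
On the intersection of these two events, (6.2) gives $|\hat K^{(3)}-K^{(3)}|\le C\epsilon$ on $\mathcal T^2$. Since $\arccos$ is $\frac12$-Hölder, induction then gives
$$|\hat K^{(L+1)}-K^{(L+1)}|\le C\epsilon^{2^{2-L}}\quad\text{on }\mathcal T^2.\tag{6.4}$$

Given $S\in\mathcal S$, obtain $\bar S$ by moving each $x_i$ to its representative and each $u_i$ to a net of $\mathbb S^{d-1}$ of mesh $n^{-C_1}$. At most $n^C$ constraints of $\bar S$ matter. The field $G$ is Hölder continuous, because $\vartheta_{L+1}\le C|x-y|^{2^{-L}}$, and $\mathbb E\max_{\mathcal T}|z|\le C\sqrt{\log n}$. So, for $C_1$ large, $S$ and $\bar S$ differ by at most $1/n$ at both $z$ and $G$, outside an event of probability at most $C/n$.

Conditionally on $\mathcal F_L$, (6.4) and Lemma 2.2(ii) show that the distribution functions of $\bar S(z)$ and $\bar S(G)$ differ by at most $C\epsilon^{2^{1-L}}\log n$. Lemma 2.2(i) absorbs the shifts by $1/n$, and (2.1) completes the proof. $\square$

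## 7. Localization on a training set

Since Theorem 6.1 is uniform in the number of inputs, it extends to infinite families of constraints.

**Corollary 7.1.** *Let $\sigma$ be of ReLU type, let $C$ be the constant of Theorem 6.1, and let $\mathcal T$ be any non-empty subset of $\mathbb B$.*

*(i) For all closed convex sets $V_x\subseteq\mathbb R^{d}$, $x\in\mathcal T$,*
$$\big|\mathbb P(z^{(L+1)}(x)\in V_x\ \ \forall x\in\mathcal T)-\mathbb P(G(x)\in V_x\ \ \forall x\in\mathcal T)\big|\le\frac Cn.$$

*(ii) For every target function $f:\mathcal T\to\mathbb R^d$,*
$$\sup_{t\ge0}\Big|\mathbb P\Big(\sup_{\mathcal T}|z^{(L+1)}-f|\le t\Big)-\mathbb P\Big(\sup_{\mathcal T}|G-f|\le t\Big)\Big|\le\frac Cn .$$

*Proof.* Each constraint defines a closed subset of the separable space $C(\mathbb B;\mathbb R^d)$. The intersection of these sets therefore equals that of a countable subfamily, and (i) follows from Theorem 6.1 by monotone convergence. For (ii), take $V_x$ to be the closed ball of radius $t$ about $f(x)$. $\square$

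Classification is also covered. The outputs whose largest coordinate has a given index form a convex cone. So the Gaussian limit predicts, to within $C/n$, the probability that the network at initialization classifies a whole training set correctly, whatever its size and its labels.

Unlike the one-input constants of [1], our constant $C$ is not explicit, and the proof makes it grow quickly with the input dimension and the depth. Theorem 6.1 thus determines the order of the error, but does not give numerical values. The proof also uses the kink of the activation, through (4.1), and does not cover smooth activations.
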